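# Exact Convergence Rates for Kernel Transfer Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel transfer operators represent the Perron–Frobenius and Koopman operators of a dynamical system by regularized covariance operators. Klus, Schuster, and Muandet stated that their estimates from $n$ samples with regularization parameter $\varepsilon$ converge in operator norm at the rate $n^{-1/2}\varepsilon^{-1}$. We show that for Sobolev kernels of order $s$ on the $d$-dimensional cube, the error of the kernel Perron–Frobenius estimate has the exact order
$$n^{-1/2}\varepsilon^{-1}\,h^{s-d}\,\Gamma(h)^{1/2},\qquad h=\max\{\varepsilon^{1/(2s)},n^{-1/d}\},$$
where $\Gamma$ is the correlation integral of the time-lagged data. This holds for every deterministic or stochastic system except the identity. It requires no relation between $n$ and $\varepsilon$ and loses no logarithmic factor. It yields necessary and sufficient conditions for convergence to the regularized and to the actual Perron–Frobenius operator. For general kernels, we determine the minimax rates of all four kernel transfer operators under moment conditions. For bounded kernels, the optimal Perron–Frobenius rate is $n^{-1/2}\varepsilon^{-3/2}$.

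## 1 Introduction

The Perron–Frobenius operator describes how a dynamical system transports densities, and the Koopman operator describes how it transports observables. Both can be approximated from data in a reproducing kernel Hilbert space (RKHS). Klus et al. (2020) introduced four such *kernel transfer operators*. Their Theorem 3.14 states that the four empirical estimates have error $O_p(n^{-1/2}\varepsilon^{-1})$ in operator norm, from which they conclude that $\varepsilon=n^{-a}$ is admissible for $a<1/2$. The proof given there bounds one term of the squared error by $O_p(n^{-1}\varepsilon^{-4})$, so for decreasing $\varepsilon$ it yields only $n^{-1/2}\varepsilon^{-2}$.

Two of the four operators have since been studied in depth. The kernel Koopman operator and its adjoint solve a regression problem (Grünewälder et al., 2012). For these, the rate $n^{-1/2}\varepsilon^{-1}$ holds for bounded kernels (Smale and Zhou, 2007; Park and Muandet, 2020), and faster rates are known under regularity conditions (Fischer and Steinwart, 2020; Li et al., 2022; Kostic et al., 2023). The kernel Perron–Frobenius operator and its adjoint do not solve such a problem. They apply the inverse covariance operator of the initial points to features of the time-lagged points, whose distribution may be entirely different. We know of no bound better than $n^{-1/2}\varepsilon^{-2}$ for them unless the two distributions have a regular density ratio.

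This paper determines their rate. The contributions are:

1. For Sobolev kernels, we find the exact order of the Perron–Frobenius estimation error for each individual system, and show that no estimator improves it (Theorems 3.1 and 3.2).
2. We characterize the regularization sequences that give convergence, including convergence to the actual Perron–Frobenius operator (Corollary 3.3).
3. For general kernels, bounded or not, we find the minimax rates of all four operators under moment conditions (Theorem 3.4).
4. We show that the true error can be polynomially smaller or polynomially larger than $n^{-1/2}\varepsilon^{-1}$ (Section 4).

Section 2 fixes the notation and collects standard tools. Section 3 states and proves the results and compares them with earlier work. Examples follow in Section 4 and open problems in Section 5.

## 2 Notation and Preliminaries

### 2.1 Kernel Transfer Operators

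Let $k$ be a measurable kernel on $\mathbb X$ with separable RKHS $\mathbb H$ and feature map $\phi(x)=k(x,\cdot)$. A *system* is the law of a pair $(X,Y)$ in $\mathbb X\times\mathbb X$, where $X$ is the initial state and $Y$ the state one lag time later. We assume that $\mathbb E\,k(X,X)$ and $\mathbb E\,k(Y,Y)$ are finite. The data $(x_i,y_i)$, $i=1,\dots,n$, are independent copies of $(X,Y)$. Throughout, $0<\varepsilon\le1$.

*Table 1: Notation.*

| Symbol | Meaning |
|---|---|
| $\mu$, $\nu$ | laws of $X$ and $Y$ |
| $\langle\cdot,\cdot\rangle$, $\lVert\cdot\rVert$ | inner product and norm of $\mathbb H$; operator norm |
| $\langle f,g\rangle_\mu$, $\langle f,g\rangle_n$ | $\int fg\,d\mu$ and $\frac1n\sum_i f(x_i)g(x_i)$, with norms $\lVert\cdot\rVert_\mu$ and $\lVert\cdot\rVert_n$ |
| $a\otimes b$ | the operator $f\mapsto\langle b,f\rangle a$ |
| $\Delta\xi$ | $\frac1n\sum_i\xi(x_i,y_i)-\mathbb E\,\xi(X,Y)$ |

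**Definition 2.1** (Klus et al., 2020). Let $\mathcal C_{UV}=\mathbb E[\phi(U)\otimes\phi(V)]$. The *kernel Perron–Frobenius operator* and the *kernel Koopman operator* are
$$\mathcal P_\varepsilon=(\mathcal C_{XX}+\varepsilon)^{-1}\mathcal C_{YX},\qquad \mathcal K_\varepsilon=(\mathcal C_{XX}+\varepsilon)^{-1}\mathcal C_{XY}.$$
The estimates $\widehat{\mathcal P}_\varepsilon$ and $\widehat{\mathcal K}_\varepsilon$ replace the expectations by sample means.

These are the estimates analyzed in the proof of their Theorem 3.14. The embedded Koopman and embedded Perron–Frobenius operators are $\mathcal P_\varepsilon^*$ and $\mathcal K_\varepsilon^*$, respectively. Adjoints have the same norm, so each error bound below also holds for the corresponding embedded operator.

We write $\mathcal S_\varepsilon=(\mathcal C_{XX}+\varepsilon)^{-1}\mathcal C_{UV}$, where $(U,V)=(Y,X)$ for $\mathcal S=\mathcal P$ and $(U,V)=(X,Y)$ for $\mathcal S=\mathcal K$. For $f,g\in\mathbb H$,
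$$\langle\mathcal S_\varepsilon f,g\rangle_\mu+\varepsilon\langle\mathcal S_\varepsilon f,g\rangle=\mathbb E[f(V)g(U)].\tag{1}$$
Subtracting this from its empirical version shows that $v=(\widehat{\mathcal S}_\varepsilon-\mathcal S_\varepsilon)f$ satisfies
$$\langle v,g\rangle_n+\varepsilon\langle v,g\rangle=\Delta\big[f(V)g(U)-(\mathcal S_\varepsilon f)(X)g(X)\big].\tag{2}$$
Let $\sigma(x)=\|\mathcal S_\varepsilon^*\phi(x)\|$, so that $\sigma^2=\sum_l(\mathcal S_\varepsilon e_l)^2$ for an orthonormal basis $(e_l)$. Taking $f=e_l$ and $g=\mathcal S_\varepsilon e_l$ in (1) and summing over $l$ gives
$$B^2:=\|\sigma\|_\mu^2+\varepsilon\|\mathcal S_\varepsilon\|_{\rm HS}^2=\mathbb E\langle\phi(V),\mathcal S_\varepsilon^*\phi(U)\rangle\le\mathbb E\big[\|\phi(V)\|\,\sigma(U)\big].\tag{3}$$
Here $B<\infty$ because $\mathcal C_{UV}$ is Hilbert–Schmidt.

### 2.2 Sobolev Kernels

**Assumption 2.2.** The state space is $\mathbb X=[0,1]^d$. The RKHS is the Sobolev space $H^s(\mathbb X)$, with an equivalent norm, for a real number $s>d/2$. The sampling distribution $\mu$ has a density with values in $[c_0,1/c_0]$ for some $c_0>0$.

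This covers the Matérn and Wendland kernels (Wendland, 2005). In particular, it covers the Laplacian kernel $\exp(-\|x-x'\|_2)$, for which $s=(d+1)/2$. Nothing is assumed about the law of $Y$ given $X$. Unless stated otherwise, the constants $c,C$ and those in $\lesssim$ and $\asymp$ depend only on $k,s,d,c_0$ and on the order of any moment taken.

For a dyadic number $r\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal Q_r$ be the partition of $\mathbb X$ into cubes of side $r$. Let $Q^*$ be the union of $Q$ and its neighbors in $\mathcal Q_r$. The Sobolev–Slobodeckij seminorms of order $s$ satisfy $\sum_{Q\in\mathcal Q_r}|g|_{s,Q}^2\lesssim\|g\|^2$.

The Bramble–Hilbert lemma (see Dupont and Scott, 1980, for real $s$) and the Sobolev embedding give, for each $g$ and $Q\in\mathcal Q_r$, a polynomial $\pi$ of degree less than $s$ with
$$\sup_Q|g-\pi|^2\lesssim r^{2s-d}|g|_{s,Q}^2.\tag{4}$$
The rescaled Sobolev embedding reads $\sup_Qg^2\lesssim\|g\|_Q^2$, where $\|g\|_Q^2:=r^{-d}\int_Qg^2+r^{2s-d}|g|^2_{s,Q}$. Hence
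$$r^d\sum_{Q\in\mathcal Q_r}\sup_Qg^2\lesssim\|g\|_\mu^2+r^{2s}\|g\|^2.\tag{5}$$

Fix $b\in C_c^\infty((-1,2)^d)$ with $0\le b\le1$ and $b=1$ on $[0,1]^d$. Let $b_Q$ be its translated and rescaled copy, restricted to $\mathbb X$, which equals $1$ on $Q$ and vanishes outside $Q^*$. The supports have bounded overlap. Thus $\|\sum_Qc_Qb_Q\|^2\lesssim r^{d-2s}\sum_Qc_Q^2$, directly for integer orders and by the interpolation inequality on $\mathbb R^d$ otherwise. By duality,
$$\sum_{Q\in\mathcal Q_r}\langle g,b_Q\rangle^2\lesssim r^{d-2s}\|g\|^2.\tag{6}$$

### 2.3 Probabilistic Tools

**Definition 2.3** (Grassberger and Procaccia, 1983). The *correlation integral* of a random vector $U$ is $\Gamma_U(r)=\mathbb P[|U-U'|\le r]$, where $U'$ is an independent copy of $U$ and $|\cdot|$ is the maximum norm.

Points at distance at most $r$ lie in equal or neighboring cubes of $\mathcal Q_r$. Therefore
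$$\sum_{Q\in\mathcal Q_r}\mathbb P[U\in Q]^2\le\Gamma_U(r)\le3^d\sum_{Q\in\mathcal Q_r}\mathbb P[U\in Q]^2.\tag{7}$$
With the Cauchy–Schwarz inequality, this gives $\Gamma_U(r)\gtrsim r^d$ and $\Gamma_U(2r)\lesssim\Gamma_U(r)$ for all $r\le1$. If $U$ has a bounded density, then $\Gamma_U(r)\asymp r^d$.

We use two further standard facts. First, if $\xi$ takes values in a separable Hilbert space and $\|\xi\|\le M$, then Rosenthal's inequality (Pinelis, 1994) gives, for every $m\ge1$,
$$\big(\mathbb E\|\Delta\xi\|^m\big)^{2/m}\le C_m\Big(\frac{\mathbb E\|\xi\|^2}{n}+\frac{M^2}{n^2}\Big).\tag{8}$$
Second, if two laws have Kullback–Leibler divergence at most $1/2$, then the two error probabilities of any test between them sum to at least $1/2$. The divergence of $n$-fold products is at most $n$ times the chi-square divergence of the factors (Tsybakov, 2009, Chapter 2).

## 3 Convergence Rates and Their Optimality

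### 3.1 Main Results

Under Assumption 2.2, define
$$h=\max\{\varepsilon^{1/(2s)},n^{-1/d}\},\qquad R=\frac{h^{s-d}\,\Gamma_U(h)^{1/2}}{\varepsilon\sqrt n}.$$
Recall that $U=Y$ for the Perron–Frobenius operator and $U=X$ for the Koopman operator.

**Theorem 3.1.** *Let Assumption 2.2 hold.*

*(i) For every system, both operators, all $n$ and $\varepsilon$, and all $m\ge1$,*
$$\big(\mathbb E\|\widehat{\mathcal S}_\varepsilon-\mathcal S_\varepsilon\|^m\big)^{1/m}\lesssim R.$$

*(ii) If $\mathbb P[Y\ne X]>0$, then there is $c>0$, which may depend on the system, such that for all $n$ and $\varepsilon$ with $h\le c$,*
$$\mathbb P\big[\|\widehat{\mathcal P}_\varepsilon-\mathcal P_\varepsilon\|\ge cR\big]\ge c.$$

*(iii) If $Y$ is not almost surely a function of $X$, then the same lower bound holds for the Koopman operator, provided that also $n\varepsilon^{d/(2s)}\ge1/c$.*

Thus the Perron–Frobenius rate depends on the dynamics only through the correlation integral of $Y$. No other estimator achieves a better rate, even if it knows the transition law.

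**Theorem 3.2.** *Let $\mathbb X$ and $k$ be as in Assumption 2.2. There is $c>0$ such that for every probability measure $\nu$ on $\mathbb X$ and all $n,\varepsilon$ with $\varepsilon\le c$ and $n\varepsilon^{d/(2s)}\ge1/c$,*
$$\inf_{\widetilde{\mathcal P}}\ \sup_\mu\ \mathbb E\|\widetilde{\mathcal P}-\mathcal P_\varepsilon\|^2\ge cR^2.$$
*The infimum is over all estimators. The supremum is over the systems $\mu\otimes\nu$ in which $\mu$ has a density with values in $[\frac12,\frac32]$.*

We say that the actual Perron–Frobenius operator *acts on $\mathbb H$* if there is a bounded operator $\mathcal P$ on $\mathbb H$ with $\langle\mathcal Pf,g\rangle_\mu=\mathbb E[f(X)g(Y)]$ for all $f,g\in\mathbb H$. This is the invariance hypothesis of Klus et al. (2020), who left convergence to $\mathcal P$ open.

**Corollary 3.3.** *Let Assumption 2.2 hold, let $\mathbb P[Y\ne X]>0$, and let $\varepsilon=\varepsilon_n\to0$.*

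*(i) $\|\widehat{\mathcal P}_\varepsilon-\mathcal P_\varepsilon\|\to0$ in probability if and only if $\Gamma_Y(\varepsilon^{1/(2s)})=o(n\varepsilon^{1+d/s})$.*

*(ii) Suppose that $\mathcal P$ acts on $\mathbb H$. Then $\|\widehat{\mathcal P}_\varepsilon-\mathcal P\|\to0$ in probability if and only if $\mathcal P$ is compact on $\mathbb H$ and $n\varepsilon^{1+d/(2s)}\to\infty$.*

Now let the state space and the kernel be arbitrary. For $1<p\le\infty$ and $1\le q\le\infty$, a system satisfies $M(p,q)$ if
$$\|k(X,X)\|_{L^p}\le1,\qquad\|k(Y,Y)\|_{L^p}\le1,\qquad\text{and, when }q>1,\quad\|d\nu/d\mu\|_{L^q(\mu)}\le2.$$
For $q=1$, no relation between $\mu$ and $\nu$ is required. Put $\alpha=1/p$, $\beta=1-1/q$, and
$$\gamma=\min\{\tfrac12,1-\alpha\},\qquad\vartheta=\min\Big\{1,\frac\alpha{1-\alpha}\Big\},\qquad\kappa=\begin{cases}\dfrac{(1-2\beta+\alpha\beta)_+}{1-\alpha\beta},&\mathcal S=\mathcal P,\\[1ex]0,&\mathcal S=\mathcal K.\end{cases}$$

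**Theorem 3.4.** *Let $\bar R=n^{-\gamma}\varepsilon^{-1-(\vartheta+\kappa)/2}$.*

*(i) For every kernel, every system satisfying $M(p,q)$, and all $n$ and $\varepsilon$, we have $\mathbb E\|\widehat{\mathcal S}_\varepsilon-\mathcal S_\varepsilon\|\le6\bar R$.*

*(ii) Let $k$ be the linear kernel on $\mathbb R^2$ and let $n^{1-\alpha}\varepsilon\ge1$. There are two systems satisfying $M(p,q)$ such that every estimator of $\mathcal S_\varepsilon$ has error at least $\bar R/220$ with probability at least $1/4$ under one of them.*

*Table 2: The exponent $a$ in the rate $n^{-1/2}\varepsilon^{-a}$.*

| Setting | Perron–Frobenius | Koopman |
|---|---|---|
| Proof of Klus et al. (2020) | $2$ | $2$ |
| Bounded kernel, any system | $\frac32$ | $1$ |
| Bounded kernel, $d\nu/d\mu\in L^q$ | $\max\{1,\frac12+\frac1q\}$ | $1$ |
| Sobolev kernel, $\Gamma_Y(r)\asymp r^D$, $\varepsilon\ge n^{-2s/d}$ | $\frac12+\frac{2d-D}{4s}$ | $\frac12+\frac d{4s}$ |

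**Remark 3.5.**

(i) The identity must be excluded in Theorem 3.1(ii). If $Y=X$, then $\mathcal P_\varepsilon$ and $\widehat{\mathcal P}_\varepsilon$ are positive contractions, so the error is at most $1$.

(ii) First moments of the kernel do not suffice for the rate $n^{-1/2}$, even when $\varepsilon$ is fixed. For the linear kernel on $\mathbb R$ and $Y=X$, the error is asymptotically a positive multiple of $|\Delta X^2|$. By the converse of the central limit theorem, it is not $O_p(n^{-1/2})$ if $\mathbb EX^4=\infty$.

In Sections 3.2–3.4, Assumption 2.2 is in force and we write
$$\chi=h^{-d}\,\Gamma_U(h)\gtrsim1,\qquad\text{so that}\qquad R^2=\frac{h^{2s-d}\chi}{n\varepsilon^2}.$$

### 3.2 Upper Bounds

When $nh^d$ is bounded, a positive fraction of the cubes of side $h$ contains no sample point. We therefore need a version of (5) for $\|\cdot\|_n$ that gives less weight to poorly sampled cubes.

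**Proposition 3.6.** *Let $r$ be dyadic with $nr^d\ge1$. There are random variables $A_Q\ge1$, $Q\in\mathcal Q_r$, with $\mathbb EA_Q^m\lesssim1$ for every $m$, such that for all $g\in\mathbb H$,*
$$r^d\sum_{Q\in\mathcal Q_r}A_Q^{-1}\|g\|_Q^2\lesssim\|g\|_n^2+r^{2s}\|g\|^2.$$

*Proof.* On the unit cube, polynomials of degree less than $s$ satisfy $\sup|\nabla\pi|\lesssim\sup|\pi|$. Hence there is an integer $L$ such that, for every cube $D$ and every such $\pi$, we have $|\pi|\ge\frac12\sup_D|\pi|$ on one of the $L^d$ congruent subcubes of $D$.

Call $D\in\mathcal Q_t$ *filled* if each of these subcubes contains at least $\frac12c_0n(t/L)^d$ of the $x_i$. By Chernoff's bound, this fails with probability at most $L^de^{-cnt^d}$. If $D$ is filled, take $\pi$ from (4) and average $\pi^2\le2g^2+2(g-\pi)^2$ over the sample points in the subcube just described. This gives
$$t^d\sup_Dg^2\lesssim\frac1n\sum_{x_i\in D}g(x_i)^2+t^{2s}|g|_{s,D}^2.$$
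Consequently,
$$\sum_{D\in\mathcal Q_t\text{ filled}}t^d\sup_Dg^2\lesssim\|g\|_n^2+t^{2s}\|g\|^2.$$
For $t=1$, we have $\sup g^2\lesssim\|g\|^2$ for every sample, so we may declare $\mathbb X$ itself filled.

Let $2^{j(Q)}r$ be the side of the smallest filled dyadic cube containing $Q$, and set $A_Q=2^{(2s+1)j(Q)}$. Since $\mathbb P[j(Q)>j]\le L^d\exp(-c2^{jd})$, all moments of $A_Q$ are bounded. A cube of side $t=2^jr$ contains $2^{jd}$ cubes of $\mathcal Q_r$, so
$$r^d\sum_{Q:\,j(Q)=j}\sup_Qg^2\lesssim2^{2sj}\big(\|g\|_n^2+r^{2s}\|g\|^2\big).$$
Multiply by $2^{-(2s+1)j}$ and sum over $j$. The claim follows from $\|g\|_Q^2\le\sup_Qg^2+r^{2s-d}|g|_{s,Q}^2$ and $A_Q\ge1$. ∎

*Proof of Theorem 3.1(i).* Suppose first that $\varepsilon\ge n^{-2s/d}$, so that $\varepsilon=h^{2s}$. Let $r\in[h,2h)$ be dyadic and write $\sigma_Q=\sup_Q\sigma$.

Applying (5) to each $\mathcal S_\varepsilon e_l$ and summing over $l$ gives $\rho^d\sum_{Q\in\mathcal Q_\rho}\sigma_Q^2\lesssim B^2$ for every dyadic $\rho\le r$. The kernel is bounded, so (3) and (7) yield
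$$B^2\lesssim\sum_{Q\in\mathcal Q_r}\mathbb P[U\in Q]\,\sigma_Q\lesssim\Gamma_U(r)^{1/2}r^{-d/2}B.$$
Hence, for every dyadic $\rho\le r$,
$$\rho^d\sum_{Q\in\mathcal Q_\rho}\sigma_Q^2\lesssim B^2\lesssim\chi.\tag{9}$$

For $Q\in\mathcal Q_r$, equip $H^s(Q)$ with the norm $\|\cdot\|_Q$. Let $\phi_Q(x)\in H^s(Q)$ represent evaluation at $x$ if $x\in Q$, and let $\phi_Q(x)=0$ otherwise. Then $\|\phi_Q(x)\|_Q\lesssim1$. Define random operators from $\mathbb H$ to $H^s(Q)$ by
$$\xi_Q=\phi_Q(U)\otimes\phi(V)-\phi_Q(X)\otimes\mathcal S_\varepsilon^*\phi(X).$$
They satisfy
$$\|\xi_Q\|_{\rm HS}\lesssim1+\sigma_Q,\qquad\mathbb E\|\xi_Q\|_{\rm HS}^2\lesssim\mathbb P[U\in Q]+r^d\sigma_Q^2.$$

The right-hand side of (2) equals $\sum_Q\langle(\Delta\xi_Q)f,g\rangle_Q$. Take $\|f\|\le1$ and $g=v$. Then
$$\|v\|_n^2+\varepsilon\|v\|^2\le\Big(\sum_QA_Q\|\Delta\xi_Q\|_{\rm HS}^2\Big)^{1/2}\Big(\sum_QA_Q^{-1}\|v\|_Q^2\Big)^{1/2},$$
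and Proposition 3.6 gives
$$\|v\|_n^2+\varepsilon\|v\|^2\lesssim W:=r^{-d}\sum_QA_Q\|\Delta\xi_Q\|_{\rm HS}^2.\tag{10}$$
We apply Minkowski's inequality to the sum and Hölder's inequality to each product. By (8), (9), and $nr^d\ge1$,
$$\|W\|_{L^m}\lesssim r^{-d}\sum_Q\Big(\frac{\mathbb P[U\in Q]+r^d\sigma_Q^2}n+\frac{1+\sigma_Q^2}{n^2}\Big)\lesssim\frac\chi{nh^d}=\varepsilon R^2.\tag{11}$$
Since $W$ does not depend on $f$, the claim follows in this case.

Now let $\varepsilon<\lambda:=n^{-2s/d}$. The quantities $h$ and $\chi$ are the same for $\varepsilon$ and $\lambda$, and $\varepsilon R=h^s\chi^{1/2}$. Since $\varepsilon/(t+\varepsilon)\le\lambda/(t+\lambda)$ for $t\ge0$, the spectral theorem gives $\varepsilon\|\mathcal S_\varepsilon\|\le\lambda\|\mathcal S_\lambda\|$, and likewise for the estimates. Therefore
$$\varepsilon\|\widehat{\mathcal S}_\varepsilon-\mathcal S_\varepsilon\|\le2\lambda\|\mathcal S_\lambda\|+\lambda\|\widehat{\mathcal S}_\lambda-\mathcal S_\lambda\|.$$
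The first term is $\lesssim h^s\chi^{1/2}$ by (9), applied at $\lambda$. The second obeys the same bound in $L^m$ by the first case. ∎

In both cases we have also shown that
$$\varepsilon\|\mathcal S_\varepsilon\|\lesssim h^s\chi^{1/2}.\tag{12}$$

### 3.3 Lower Bounds

We first show that the bound $B^2\lesssim\chi$ is attained on the constant function.

**Proposition 3.7.** *Let $w=\mathcal P_\varepsilon1$. There is $M\ge1$, independent of the system, such that for $h\le1/(2M)$ and dyadic $\rho\in[Mh,2Mh)$,*
$$\sum_{Q\in\mathcal Q_\rho}\langle w,b_Q\rangle_\mu^2\gtrsim h^d\chi\qquad\text{and}\qquad\|w\|_\mu^2\gtrsim\chi.$$

*Proof.* By (1), $\langle w,b_Q\rangle_\mu=\mathbb E\,b_Q(Y)-\varepsilon\langle w,b_Q\rangle$. By (7),
$$\sum_Q(\mathbb E\,b_Q(Y))^2\ge3^{-d}\Gamma_Y(\rho)\ge3^{-d}h^d\chi.$$
By (6) and (12),
$$\sum_Q\varepsilon^2\langle w,b_Q\rangle^2\lesssim M^{d-2s}h^d\chi.$$
Since $2s>d$, the first claim holds for a sufficiently large fixed $M$. The second follows from $\sum_Q\langle w,b_Q\rangle_\mu^2\lesssim\rho^d\|w\|_\mu^2$. ∎

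*Proof of Theorem 3.1(ii) and (iii).* In this proof, constants may depend on the system, and $h$ is sufficiently small. In case (ii), let $f=1$ and choose $\theta>0$ with $\mathbb P[|X-Y|>\theta]\ge\theta$. In case (iii), let $f$ be a coordinate function with $\mathbb E\operatorname{Var}(f(Y)\mid X)>0$. Put $w=\mathcal S_\varepsilon f$ and $v=(\widehat{\mathcal S}_\varepsilon-\mathcal S_\varepsilon)f$.

It suffices to show that $\mathbb E\|v\|^2\gtrsim R^2$. The Paley–Zygmund inequality and part (i) with $m=4$ then give the assertion.

For $Q\in\mathcal Q_\rho$, let $\zeta_Q=f(V)b_Q(U)-w(X)b_Q(X)$. Equation (2) reads
$$\Delta\zeta_Q=\langle v,b_Q\rangle_n+\varepsilon\langle v,b_Q\rangle.\tag{13}$$

*Step 1: the total variance.* Let $\varepsilon=h^{2s}$ and let $\rho\le h$ be dyadic. By (9) and bounded overlap,
$$\sum_Q\mathbb E\zeta_Q^2\lesssim\chi,\qquad\sum_Q\sup\zeta_Q^2\lesssim\rho^{-d}\chi.\tag{14}$$
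We claim that $\sum_Q\operatorname{Var}\zeta_Q\ge c_1\chi$, with $c_1>0$ independent of $\rho$.

In case (iii), $\chi\asymp1$ and $\operatorname{Var}\zeta_Q\ge\mathbb E[b_Q(X)^2\operatorname{Var}(f(Y)\mid X)]$. Summing over $Q$ proves the claim.

In case (ii), the cube containing $Y$ has $\zeta_Q=1$ whenever $|X-Y|>2\rho$. The cube containing $X$ has $\zeta_Q^2\ge\frac12w(X)^2-1$. By Proposition 3.7,
$$\sum_Q\mathbb E\zeta_Q^2\ge\max\{\theta,c\chi-1\}\gtrsim\chi.$$
On the other hand,
$$\sum_Q(\mathbb E\zeta_Q)^2\lesssim\Gamma_Y(\rho)+\rho^d\|w\|_\mu^2\lesssim h^d\chi.$$
This proves the claim for small $h$.

*Step 2: many points per cube.* Let $\eta\in(0,\frac12]$, to be fixed below, and suppose that $nh^d\ge\eta^{-d}$. Then $\varepsilon=h^{2s}$. Choose a dyadic $\rho\in[\eta h,2\eta h)$, so that $n\rho^d\ge1$.

Let $G_Q$ be the event that $Q^*$ contains at most $\Lambda n\rho^d$ of the $x_i$. Markov's inequality gives $\mathbb P[G_Q^c]\lesssim1/\Lambda$. By (8) and (14), $\sum_Q\|\Delta\zeta_Q\|_{L^4}^2\lesssim\chi/n$. Step 1 and the Cauchy–Schwarz inequality therefore yield
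$$\mathbb E\sum_Q\mathbf 1_{G_Q}(\Delta\zeta_Q)^2\ge\big(c_1-C\Lambda^{-1/2}\big)\frac\chi n\ge\frac{c_1\chi}{2n}$$
for a fixed large $\Lambda$ that does not depend on $\eta$.

On $G_Q$, we have $\langle v,b_Q\rangle_n^2\le\Lambda\rho^d\,\frac1n\sum_{x_i\in Q^*}v(x_i)^2$. By (10) and (11),
$$\mathbb E\sum_Q\mathbf 1_{G_Q}\langle v,b_Q\rangle_n^2\le3^d\Lambda\rho^d\,\mathbb E\|v\|_n^2\le C\Lambda\eta^d\frac\chi n.$$
Fix $\eta$ with $C\Lambda\eta^d\le c_1/8$. Then (13) gives
$$\mathbb E\sum_Q\varepsilon^2\langle v,b_Q\rangle^2\gtrsim\frac\chi n.\tag{15}$$
Since $\rho\asymp h$, inequality (6) turns this into $\mathbb E\|v\|^2\gtrsim R^2$. This proves (iii), and it proves (ii) when $nh^d\ge\eta^{-d}$.

*Step 3: few points per cube.* It remains to treat case (ii) when $1\le nh^d<\eta^{-d}$. Here $\varepsilon$ may be arbitrarily small. Take $\rho\asymp h$ as in Proposition 3.7, and let $E_Q$ be the event that $Q^*$ contains none of the $x_i$. For small $h$ we have $\mu(Q^*)\le\frac12$, so $\mathbb P[E_Q]\ge e^{-2n\mu(Q^*)}\gtrsim1$.

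On $E_Q$, equation (13) becomes
$$\varepsilon\langle v,b_Q\rangle=\frac1n\sum_ib_Q(y_i)-\mathbb E\,b_Q(Y)+\langle w,b_Q\rangle_\mu.$$
Given $E_Q$, the pairs are independent and have the law of $(X,Y)$ conditioned on $X\notin Q^*$. This law is within total variation distance $\mu(Q^*)$ of the original one. Hence the conditional mean $m_Q$ and the conditional variance $s_Q^2$ of $\varepsilon\langle v,b_Q\rangle$ satisfy
$$|m_Q-\langle w,b_Q\rangle_\mu|\le\mu(Q^*),\qquad ns_Q^2\ge\mathbb P[Y\in Q,\,X\notin Q^*]-4\nu(Q^*)^2.$$
For $2\rho\le\theta$, Proposition 3.7 and (7) give
$$\sum_Qm_Q^2\ge h^d(c\chi-C),\qquad n\sum_Qs_Q^2\ge\theta-Ch^d\chi.$$
If $\chi\ge2C/c$, the first inequality gives $\sum_Qm_Q^2\gtrsim\chi/n$. Otherwise, for small $h$, the second gives $\sum_Qs_Q^2\ge\theta/(2n)\gtrsim\chi/n$. The left-hand side of (15) is at least $\sum_Q\mathbb P[E_Q](m_Q^2+s_Q^2)$. So (15) holds again, and (6) completes the proof. ∎

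### 3.4 Minimax Optimality and Consistency

*Proof of Theorem 3.2.* We use Assouad's method. Let $\mu_0$ be Lebesgue measure and let $w=\mathcal P_\varepsilon1$ for the system $\mu_0\otimes\nu$. Let $\eta\in(0,\frac12]$, to be fixed below, and take a dyadic $\rho\in[\eta h,2\eta h)$. By choosing $c$ small in terms of $\eta$, we may assume that $\varepsilon=h^{2s}$, that $n\rho^d\ge1$, and that Proposition 3.7 applies.

Fix a nonzero $\tilde b\in C_c^\infty((\frac14,\frac34)^d)$ with $0\le\tilde b\le1$. Its copies $\tilde b_Q$, $Q\in\mathcal Q_\rho$, also satisfy (6). Put $t_Q=\int|w|\tilde b_Q\,dx$. The map $\pi\mapsto\int|\pi|\tilde b$ is a norm on polynomials of degree less than $s$, so (4) gives
$$\sup_Q|w|\lesssim\rho^{-d}t_Q+\rho^{s-d/2}|w|_{s,Q}.$$
By Proposition 3.7 and (9),
$$\chi\lesssim\|w\|_{\mu_0}^2\lesssim\rho^{-d}\sum_Qt_Q^2+\eta^{2s}\chi.$$
Thus $\sum_Qt_Q^2\gtrsim\rho^d\chi$ for all small $\eta$, with a constant independent of $\eta$.

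Let $\psi_Q$ equal $\operatorname{sign}w$ on the concentric cube of half the side of $Q$. On the rest of $Q$, let it be the constant that makes $\int\psi_Q=0$, and let it vanish outside $Q$. Then $|\psi_Q|\le1$. For signs $\omega=(\omega_Q)$, let $\mu_\omega$ have density
$$1+\tau\sum_Q\omega_Q\psi_Q,\qquad\tau=\tfrac14(n\rho^d)^{-1/2}\le\tfrac14.$$
The sample laws for two sign vectors that differ in one entry have divergence at most $4n\tau^2\rho^d/(1-\tau)\le\frac13$. Let $\overline{\mathbb E}$ denote expectation over uniform $\omega$ and a sample from $\mu_\omega\otimes\nu$. The testing bound shows that every real statistic $T$ satisfies
$$\overline{\mathbb E}(T-\tau t_Q\omega_Q)^2\ge\tfrac14\tau^2t_Q^2.\tag{16}$$

Let $w_\omega=\mathcal P_\varepsilon1$ for the system $\mu_\omega\otimes\nu$, and let $v_\omega=w_\omega-w$. By (1),
$$\langle v_\omega,g\rangle_{\mu_\omega}+\varepsilon\langle v_\omega,g\rangle=-\tau\sum_Q\omega_Q\ell_Q(g),\qquad\ell_Q(g)=\int\psi_Qwg\,dx.\tag{17}$$
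Consider the Hilbert norm $(\|g\|_{\mu_0}^2+\varepsilon\|g\|^2)^{1/2}$. By (5), the squared dual norm of $\ell_Q$ is $\lesssim h^{-d}\rho^d\int_Qw^2$. Taking $g=v_\omega$ in (17) and averaging over the independent signs gives
$$\overline{\mathbb E}\|v_\omega\|_{\mu_0}^2\lesssim\tau^2\eta^d\chi.$$

Given an estimator, put $\tilde w=\widetilde{\mathcal P}1$ and $T_Q=-\varepsilon\langle\tilde w-w,\tilde b_Q\rangle$. Taking $g=\tilde b_Q$ in (17), we find
$$T_Q-\tau t_Q\omega_Q=-\varepsilon\langle\tilde w-w_\omega,\tilde b_Q\rangle+\langle v_\omega,\tilde b_Q\rangle_{\mu_\omega}.$$
Summing (16) over $Q$ and using (6) gives
$$\tau^2\rho^d\chi\lesssim\varepsilon^2\rho^{d-2s}\,\overline{\mathbb E}\|\tilde w-w_\omega\|^2+\eta^d\tau^2\rho^d\chi.$$
Fix $\eta$ small enough to absorb the last term. Since $\tau^2\rho^d=1/(16n)$, we obtain $\overline{\mathbb E}\|\tilde w-w_\omega\|^2\gtrsim R^2$. ∎

**Remark 3.8.** The factor $\chi$ is the cost of estimating the sampling distribution. If $\mu$ is known, one can use $(\mathcal C_{XX}+\varepsilon)^{-1}\widehat{\mathcal C}_{YX}$ instead. By (5), $\|(\mathcal C_{XX}+\varepsilon)^{-1/2}\phi(y)\|^2\lesssim\varepsilon^{-d/(2s)}$ for all $y$. This estimate therefore has mean squared error $\lesssim n^{-1}\varepsilon^{-1-d/(2s)}$ for every system.

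*Proof of Corollary 3.3.* By Theorem 3.1, the error tends to zero in probability exactly when $R\to0$. If $\varepsilon\ge n^{-2s/d}$, then
$$R^2=\frac{\Gamma_Y(\varepsilon^{1/(2s)})}{n\varepsilon^{1+d/s}}.$$
If $\varepsilon<n^{-2s/d}$, then both sides are $\gtrsim1/\varepsilon$. This proves (i).

For (ii), the estimates have finite rank, so convergence forces $\mathcal P$ to be compact. Assume that it is. Since $\mathcal C_{XX}\mathcal P=\mathcal C_{YX}$,
$$\mathcal P-\mathcal P_\varepsilon=\varepsilon(\mathcal C_{XX}+\varepsilon)^{-1}\mathcal P.$$
The operator $\mathcal C_{XX}$ is injective, so the contractions $\varepsilon(\mathcal C_{XX}+\varepsilon)^{-1}$ tend to zero strongly. By compactness, $\|\mathcal P-\mathcal P_\varepsilon\|\to0$. Finally, $\nu$ has the bounded density $\mathcal P1$ with respect to $\mu$. Hence $\Gamma_Y(r)\asymp r^d$, and (i) gives the stated condition. ∎

### 3.5 General Kernels

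*Proof of Theorem 3.4(i).* Let $a(x)=\|\phi(x)\|$, so that $a(X)$ and $a(Y)$ have $L^{2p}$ norm at most $1$. Since $\sigma\le B\varepsilon^{-1/2}a$,
$$\|\sigma(X)\|_{L^2}\le B,\qquad\|\sigma(X)\|_{L^{2p}},\ \|\sigma(Y)\|_{L^{2p}}\le B\varepsilon^{-1/2}.\tag{18}$$

We first show that $B\le2\varepsilon^{-\kappa/2}$. For the Koopman operator, (3) gives $B^2\le B$. For the Perron–Frobenius operator, (3) gives $B^2\le\|\sigma(Y)\|_{L^u}$, where $1/u=1-\alpha/2$. If $q=1$, then $\kappa=1$ and (18) suffices. If $q>1$, Hölder's inequality gives $\mathbb E\,\sigma(Y)^{2\beta}\le2B^{2\beta}$, and there are two cases.

- If $\kappa=0$, then $1\le u\le2\beta$, so $\|\sigma(Y)\|_{L^u}\le2B$.
- If $\kappa>0$, then $\frac1u=\frac{1-\kappa}{2\beta}+\frac\kappa{2p}$. Hölder's inequality and (18) give $\|\sigma(Y)\|_{L^u}\le2^{(1-\kappa)/(2\beta)}B\varepsilon^{-\kappa/2}\le2B\varepsilon^{-\kappa/2}$.

This proves the bound on $B$.

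By (2), $(\widehat{\mathcal C}_{XX}+\varepsilon)(\widehat{\mathcal S}_\varepsilon-\mathcal S_\varepsilon)=\Delta\xi$, where
$$\xi=\phi(U)\otimes\phi(V)-\phi(X)\otimes\mathcal S_\varepsilon^*\phi(X).$$
Thus $\|\xi\|_{\rm HS}\le a(X)a(Y)+a(X)\sigma(X)$. Let $t=\min\{p,2\}$. Then $\frac1t=\frac1{2p}+\frac{1-\vartheta}2+\frac\vartheta{2p}$, so Hölder's inequality and (18) yield
$$\big(\mathbb E\|\xi\|_{\rm HS}^t\big)^{1/t}\le1+B\varepsilon^{-\vartheta/2}\le3\varepsilon^{-(\vartheta+\kappa)/2}.$$
By symmetrization and $t\le2$,
$$\mathbb E\|\Delta\xi\|_{\rm HS}\le\frac2n\,\mathbb E\Big(\sum_i\|\xi(x_i,y_i)\|_{\rm HS}^2\Big)^{1/2}\le2n^{1/t-1}\big(\mathbb E\|\xi\|_{\rm HS}^t\big)^{1/t}.$$
Since $1-1/t=\gamma$ and $\|(\widehat{\mathcal C}_{XX}+\varepsilon)^{-1}\|\le1/\varepsilon$, the claim follows. ∎

*Proof of Theorem 3.4(ii).* Let $\eta=\varepsilon^{1/(1-\alpha)}$ if $p\ge2$ and $\eta=1/n$ if $p<2$. Put $\tau=(n\eta)^{-1/2}\le1$. In both cases,
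$$\eta^{1-\alpha}\le\varepsilon,\qquad\tau\eta^{1-\alpha}=n^{-\gamma}\varepsilon^{(1-\vartheta)/2}.$$
Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and set $z=\eta^{-\alpha/2}e_1$ and $\eta_\omega=\eta(1+\omega\tau)/8$ for $\omega\in\{0,1\}$. We define the two systems by their atoms. The remaining mass, which is at least $\frac12$, is placed at $(0,0)$.

- If $\kappa=0$, give mass $\frac18$ to each of $(\sqrt\varepsilon e_1,e_2)$ and $(e_2,\sqrt\varepsilon e_1)$, and mass $\eta_\omega$ to $(z,z)$. Then $\mu=\nu$.
- If $\kappa>0$, let $\delta=\varepsilon^{1/(1-\alpha\beta)}$ and $z_j=\delta^{-\alpha\beta/2}e_j$. Give mass $\delta/8$ to $(z_1,0)$, mass $\delta^\beta/8$ to $(z_2,z_1)$, and mass $\eta_\omega$ to $(z,0)$. Here $q<\infty$, and $\int(d\nu/d\mu)^q\,d\mu\le\frac18+2^{q-1}\le2^q$.

For $p<\infty$, the $p$th moments of $k(X,X)$ and $k(Y,Y)$ are at most $\frac12$. For $p=\infty$, all states lie in the unit disk. So $M(p,q)$ holds.

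In both constructions, $\mathcal C_{XX}$ is diagonal with first entry $\frac18\big(\varepsilon+\eta^{1-\alpha}(1+\omega\tau)\big)$, and $\langle\mathcal C_{UV}e_2,e_1\rangle=\frac18\varepsilon^{(1-\kappa)/2}$. Hence
$$\langle\mathcal S_\varepsilon e_2,e_1\rangle=\frac{\varepsilon^{(1-\kappa)/2}}{9\varepsilon+\eta^{1-\alpha}(1+\omega\tau)}.$$
The two values differ by at least
$$\frac{\varepsilon^{(1-\kappa)/2}\,\tau\eta^{1-\alpha}}{110\,\varepsilon^2}=\frac{\bar R}{110}.$$
The divergence of the two sample laws is at most $n(\eta\tau^2/8+\eta^2\tau^2/32)<\frac12$. Apply the testing bound to the test that selects the operator closer to the estimate. ∎

### 3.6 Relationships with Other Results

**Regression.** The error equation (2) is the decomposition of Smale and Zhou (2007), which Park and Muandet (2020) used for vector-valued outputs. The Koopman case of Theorem 3.4(i) with $p=\infty$ is theirs. The Koopman exponent $\frac12+\frac d{4s}$ corresponds to the variance term of Fischer and Steinwart (2020) and Li et al. (2022), whose bounds require $n\varepsilon^{d/(2s)}$ to grow at least logarithmically. We claim neither exponent as new. Theorem 3.1(i) removes this restriction on $n$. Mollenhauer and Koltai (2020) and Kostic et al. (2023) study the Koopman operator in the weaker norm from $\mathbb H$ to $L^2$.

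**Density ratio estimation.** The function $\widehat{\mathcal P}_\varepsilon1$ is the kernel least-squares density ratio estimate analyzed by Kanamori et al. (2012). Their rates, and those of Nguyen et al. (2023), assume that $d\nu/d\mu$ exists and is regular. Liu et al. (2026) allow unbounded ratios, using a different estimator and a smoothness condition on a relative ratio. Theorem 3.1 is two-sided for each system and allows $\nu$ to be singular or atomic.

**Scattered data approximation.** Inequalities of the type in Proposition 3.6 are usually stated without weights, in terms of the largest gap between the points (Wendland and Rieger, 2005). For random points, this costs a logarithm. The idea of passing to the smallest well-sampled cube around each location comes from Krieg and Sonnleitner (2020), who used it for approximation from exact function values. Testing against bump functions in empty regions, as in Step 3, is classical in that field.

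## 4 Examples

All examples use uniformly distributed initial points on $[0,1]^d$, small $\varepsilon$, and large $n\varepsilon^{d/(2s)}$.

**Example 4.1** (Bounded transition densities). If the system has a bounded transition density, then $\Gamma_Y(r)\asymp r^d$. All four estimates have expected error of exact order $n^{-1/2}\varepsilon^{-1/2-d/(4s)}$. This is polynomially smaller than $n^{-1/2}\varepsilon^{-1}$. The admissible range for $\varepsilon=n^{-a}$ grows from $a<\frac12$ to $a<\frac{2s}{2s+d}$. ▲

**Example 4.2** (Logistic map). Let $d=1$ and $Y=4X(1-X)$. Then $\nu([1-t,1])=\sqrt t$, so the $j$th interval of $\mathcal Q_r$ from the right has mass of order $\sqrt{r/j}$. By (7), $\Gamma_Y(r)\asymp r\log(1/r)$. For the Laplacian kernel, $s=1$ and
$$\mathbb E\|\widehat{\mathcal P}_\varepsilon-\mathcal P_\varepsilon\|\asymp n^{-1/2}\varepsilon^{-3/4}\sqrt{\log(1/\varepsilon)}.$$
The logarithm is caused by the critical point of the map. ▲

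**Example 4.3** (Failure of the rate $n^{-1/2}\varepsilon^{-1}$). Take the Laplacian kernel, and obtain $Y$ by raising each coordinate of $X$ to a power $m>2$. In one coordinate, the $j$th interval of length $r$ has mass of order $r^{1/m}j^{1/m-1}$. Hence $\Gamma_Y(r)\asymp r^{2d/m}$, and
$$\mathbb E\|\widehat{\mathcal P}_\varepsilon-\mathcal P_\varepsilon\|\asymp n^{-1/2}\varepsilon^{-a},\qquad a=\frac12+\frac d{d+1}\Big(1-\frac1m\Big).$$
For $d=3$ and $m=4$, we get $a=17/16$. With $\varepsilon=n^{-0.48}$, the error exceeds $cn^{0.01}$ with probability at least $c$, although $n^{-1/2}\varepsilon^{-1}\to0$. As $d$ and $m$ grow, $a$ approaches the universal exponent $3/2$ of Theorem 3.4.

Only $\nu$ enters the rate. The same conclusion therefore holds for the ergodic Markov chain that draws each new state independently from $\nu$, whose transfer operators have rank one. ▲

## 5 Conclusion

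For Sobolev kernels, the estimation error of the kernel Perron–Frobenius operator is determined up to constants by the correlation integral of the time-lagged data at a single scale. This gives exact conditions for convergence, and the rate cannot be improved when the sampling distribution is unknown. For general kernels, the minimax rate is determined by the moments of the kernel and the integrability of $d\nu/d\mu$.

Several questions remain open. The Koopman lower bound in Theorem 3.1 does not cover deterministic systems or $\varepsilon\ll n^{-2s/d}$. For the Gaussian kernel, Theorem 3.4(i) applies, but the exact rate for an individual system is not determined here. Finally, the proofs use independent pairs, and data from a single trajectory would require a separate analysis.
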